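# Uniform stochastic expansions of the residual empirical distribution function in autoregression with outliers: sharp conditions and the exact remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary AR($p$) sequence with unknown parameters is observed with additive outliers. Boldin expanded the empirical distribution function of its residuals at a fixed point. He assumed a fixed outlier law, a contamination level $O(n^{-1/2})$, and innovations with finite variance and a density with bounded derivative.

We prove an expansion that is uniform in the argument and in the outlier law. It requires only a first moment and a smoothness condition that we show to be necessary. Under Boldin's conditions on the innovations it extends to contamination levels and estimation errors $o(n^{-1/4})$, and it fails at the level $n^{-1/4}$. We also find the exact size of the remainder. In Boldin's setting its supremum is $n^{-1/4}(\ln n)^{1/2}$ times an explicit function of the normalized estimation error, up to smaller terms. The results cover local alternatives and have versions for arbitrarily dependent outliers. They give the limit laws of Kolmogorov and omega-square statistics in the contaminated scheme.

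**Key words:** autoregression, outliers, residual empirical process, local alternatives, Bahadur–Kiefer theorem.

## 1. Statement of the problem and results

Let $\{v_t\}$ be the stationary solution of
$$v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}$$
The parameters $\beta=(\beta_1,\dots,\beta_p)^T$ and $\nu$ are unknown, and the characteristic roots lie inside the unit circle. The innovations $\varepsilon_t$ are i.i.d. with distribution function (d.f.)
$$A_n(x)=(1-n^{-1/2})G(x)+n^{-1/2}H(x),$$
where $G$ and $H$ have finite first moments and zero means. The case $H=G$ is that of a fixed innovation law, and $H\ne G$ describes local alternatives.

The data follow the additive outlier scheme of [2]:
$$y_t=v_t+\zeta_t,\qquad \zeta_t=z_t\xi_t,\qquad t=1-p,\dots,n. \tag{1.2}$$
Here the $z_t$ are i.i.d. Bernoulli variables with $\mathsf P(z_t=1)=\gamma_n\to0$, and the $\xi_t$ are i.i.d. with an arbitrary law $\Pi_n$. The sequences $\{\varepsilon_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent.

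For $b\in\mathbb R^p$ write $b_0=-1$ and $\delta(b)=1-b_1-\dots-b_p$. Then $\delta(\beta)>0$. Put $\mu=\nu/\delta(\beta)$ and $u_t=v_t-\mu$. We allow any estimators such that
$$|\hat\mu_n-\mu|+|\hat\beta_n-\beta|=O_P(r_n),\qquad n^{-1/2}\le r_n\to0. \tag{1.3}$$
The residuals and the two empirical d.f.'s are
$$\hat\varepsilon_t=y_t-\hat\mu_n-\sum_{j=1}^p\hat\beta_{jn}(y_{t-j}-\hat\mu_n),$$
$$\hat G_n(x)=\frac1n\sum_{t=1}^nI(\hat\varepsilon_t\le x),\qquad G_n(x)=\frac1n\sum_{t=1}^nI(\varepsilon_t\le x).$$
With $g=G'$, define the shift due to the outliers and the remainder by
$$\Delta(x,\Pi,b)=\sum_{j=0}^p\Big[\int G(x+b_js)\,\Pi(ds)-G(x)\Big],$$
$$R_n(x)=n^{1/2}\big[\hat G_n(x)-G_n(x)-g(x)\delta(\beta)(\hat\mu_n-\mu)-\gamma_n\Delta(x,\Pi_n,\hat\beta_n)\big]. \tag{1.4}$$

Boldin [1, Theorems 1.1 and 1.2] proved that $R_n(x)=o_P(1)$, with $\beta$ in place of $\hat\beta_n$ in the shift. In his theorems $x$ and $\Pi_n=\Pi$ are fixed, $\gamma_n=O(n^{-1/2})$, $r_n=n^{-1/2}$, and $G,H$ have finite variances and bounded second derivatives.

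We first determine exactly when the expansion is uniform on a nonempty set $K\subset\mathbb R$.

**Condition $(A_K)$.** The d.f.'s $G$ and $H$ are continuous, and
$$\sup_{x\in K}|G(x+h)-G(x)-g(x)h|=o(h),\qquad h\to0.$$

For $K=\{x\}$ the last relation is differentiability at the single point $x$. For $K=\mathbb R$ it says that $G$ has a uniformly continuous density.

**Theorem 1.1.** *$1^\circ$. Let Condition $(A_K)$ hold, $\gamma_n=O(n^{-1/2})$ and $r_n=n^{-1/2}$. Then for every sequence $\Pi_n$*
$$\sup_{x\in K}|R_n(x)|=o_P(1). \tag{1.5}$$
*If $\xi_1=o_P(n^{1/2})$, in particular if $\Pi_n$ is fixed, then $\hat\beta_n$ may be replaced by $\beta$ in the shift.*

*$2^\circ$. Conversely, let $H=G$ and let $g$ be any function on $K$. If (1.5) holds for all $\gamma_n=O(n^{-1/2})$, all $\Pi_n$ and all estimators satisfying (1.3) with $r_n=n^{-1/2}$, then Condition $(A_K)$ holds.*

Next we ask how much contamination the expansion tolerates. Let $0<\kappa\le1$.

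**Condition $(B_\kappa)$.** The d.f. $G$ has a density $g$, and the functions $g$ and $H$ are Hölder with exponent $\kappa$ on $\mathbb R$. Both $G$ and $H$ have finite moments of order $1+\kappa$.

The assumptions of [1] imply $(B_1)$, and $(B_\kappa)$ implies $(A_{\mathbb R})$.

**Theorem 1.2.** *$1^\circ$. Under Condition $(B_\kappa)$, for every sequence $\Pi_n$,*
$$\sup_{x\in\mathbb R}|R_n(x)|=O_P\big((r_n\ln n)^{1/2}+\gamma_n^{1/2}+n^{1/2}r_n^{1+\kappa}+n^{1/2}\gamma_n^2\big). \tag{1.6}$$
*In particular, under $(B_1)$ the left side is $o_P(1)$ whenever $\gamma_n+r_n=o(n^{-1/4})$.*

*$2^\circ$. The exponent $1/4$ is sharp. Let $(B_1)$ hold, $\beta\neq0$, $\xi_t\equiv1$, $\gamma_n=n^{-1/4}$ and $r_n=o(n^{-1/4})$. Then $\sup_x|R_n(x)-c(x)|=o_P(1)$, where*
$$c(x)=\sum_{0\le i<j\le p}\big[G(x+\beta_i+\beta_j)-G(x+\beta_i)-G(x+\beta_j)+G(x)\big],$$
*and $c$ is not identically zero.*

The third theorem gives the remainder exactly. Let $\{u^0_t\}$ be the centered stationary autoregression with coefficients $\beta$ and innovation d.f. $G$. Put
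$$X_t^0=(1,u^0_{t-1},\dots,u^0_{t-p})^T,\qquad m(\theta)=\mathsf E|\theta^TX_1^0|,$$
$$\hat\theta_n=\big(\delta(\hat\beta_n)(\hat\mu_n-\mu),\ (\hat\beta_n-\beta)^T\big)^T.$$
For continuous $G$ the function $m$ is a norm on $\mathbb R^{p+1}$. Indeed, a nontrivial combination of the $u^0_{-j}$ is a nonzero multiple of one innovation plus an independent term.

**Theorem 1.3.** *Let Condition $(B_\kappa)$ hold, $\gamma_n=O(r_n)$ and $nr_n^{1+2\kappa}=o(\ln n)$. Then for every sequence $\Pi_n$*
$$\sup_{x\in\mathbb R}|R_n(x)|=\big(2\,m(\hat\theta_n)\ln(1/r_n)\max_xg(x)\big)^{1/2}+o_P\big((r_n\ln n)^{1/2}\big). \tag{1.7}$$
*In particular, if $\kappa\ge1/2$, $\gamma_n=O(n^{-1/2})$ and $r_n=n^{-1/2}$, then*
$$\frac{n^{1/4}}{(\ln n)^{1/2}}\sup_{x\in\mathbb R}|R_n(x)|=\big(m(n^{1/2}\hat\theta_n)\max_xg(x)\big)^{1/2}+o_P(1).$$

Thus the order $n^{-1/4}(\ln n)^{1/2}$ cannot be lowered unless $n^{1/2}\hat\theta_n\to0$ in probability. The outliers enter the constant only through the estimators.

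Independence of the outliers from one another serves only to compute the shift. Put
$$\alpha_t(b)=\sum_{j=0}^pb_j\zeta_{t-j},\qquad \Lambda_n(x,b)=\frac1n\sum_{t=1}^n[G(x+\alpha_t(b))-G(x)].$$
Let $R_n^*$ be given by (1.4) with $\Lambda_n(x,\hat\beta_n)$ in place of $\gamma_n\Delta(x,\Pi_n,\hat\beta_n)$.

**Theorem 1.4.** *Let $y_t=v_t+\zeta_t$, where $(\zeta_{1-p},\dots,\zeta_n)$ is any random vector independent of the innovations with $\mathsf P(\zeta_t\ne0)\le\gamma_n$ for all $t$. Then (1.5), (1.6) and (1.7) hold for $R_n^*$ under their respective conditions, with $n^{1/2}r_n\gamma_n$ in place of $n^{1/2}\gamma_n^2$ in (1.6). In particular, under $(B_\kappa)$ with $r_n=n^{-1/2}$, we have $\sup_x|R_n^*(x)|=o_P(1)$ for every $\gamma_n\to0$.*

**Remark 1.1.** The sequences $\gamma_n$ and $\Pi_n$ are arbitrary. Hence each bound is uniform over any family of contaminations on which its hypotheses hold uniformly. In particular, Theorem 1.1 contains both theorems of [1], including their uniformity in the contamination level.

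The shift must be taken at $\hat\beta_n$ once the outliers reach the size $n^{1/2}$. For example, let $\gamma_n=n^{-1/2}$, $\xi_t\equiv n^{1/2}$ and $\hat\beta_n=\beta+(n^{-1/2},0,\dots,0)^T$. The two versions of $R_n$ are then at uniform distance $\sup_x[G(x+1)-G(x)]>0$.

**Remark 1.2.** For the contaminated model with zero mean, the expansion at a fixed point is due to Boldin and Petriev [3] and, under local alternatives, to Boldin [4]. Chi-square tests for the model with unknown mean are developed in [5]. Boldin and Shabakaeva [6, Section 3] point out that the available expansion is only pointwise, and so does not suffice for omega-square and Kolmogorov statistics. Corollary 1.1 below treats these statistics.

Without outliers, uniform expansions go back to Boldin [7]; see also Koul [8], Koul and Ossiander [9], and Lee and Wei [10]. Uniform continuity of the density is a familiar sufficient condition in that setting. From this literature and from [1] we take the splitting into a martingale and a drift, monotone bracketing, and the use of exponential martingale bounds.

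Theorem 1.3 is an analogue of Kiefer's theorem on the quantile process [11]. For an uncontaminated i.i.d. location model it corresponds to Stute's results on oscillations [12]. Bahadur–Kiefer representations of autoregression estimators appear in [13, 14]. We do not know of an earlier form of (1.7) for autoregression, even for $\gamma_n=0$.

**Remark 1.3.** Estimators with the rates used above exist, whatever $\Pi_n$ is. Take a Mallows type GM-estimator (cf. [15]): with $Z_t=(1,y_{t-1},\dots,y_{t-p})^T$, let $(\hat\nu_n,\hat\beta_n)$ minimize
$$\sum_{t=1}^n|Z_t|^{-1}\ln\cosh(y_t-\phi^TZ_t)$$
over $\phi\in\mathbb R^{p+1}$, and put $\hat\mu_n=\hat\nu_n/\delta(\hat\beta_n)$. If $G$ is continuous and symmetric, then (1.3) holds with $r_n=n^{-1/2}+\gamma_n$. The standard argument is included in Section 5.

Let $\mathbb B$ be a Brownian bridge. Let $\Phi$ and $\varphi$ be the standard normal d.f. and density, and $x_*=\Phi^{-1}(3/4)$. We use the symmetrized d.f. of [1] and the corresponding scale estimator:
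$$\hat S_n(x)=\tfrac12[\hat G_n(x)+1-\hat G_n(-x)],\qquad \hat\sigma_n=x_*^{-1}\inf\{x:\hat S_n(x)\ge3/4\}.$$
The sign $\Rightarrow$ denotes weak convergence in the uniform norm on $\mathbb R$.

**Corollary 1.1.** *In the scheme (1.2), let $(A_{\mathbb R})$ hold, $\Pi_n=\Pi$, $n^{1/2}\gamma_n\to\gamma<\infty$ and $r_n=n^{-1/2}$. Put*
$$\mathcal Z(x)=\mathbb B(G(x))+H(x)-G(x)+\gamma\Delta(x,\Pi,\beta).$$

*$1^\circ$. Let $G$ be symmetric and the mean known, $\hat\mu_n=\mu$. Then the symmetry statistics*
$$n^{1/2}\sup_x|\hat G_n(x)+\hat G_n(-x)-1|,\qquad n\int[\hat G_n(x)+\hat G_n(-x)-1]^2\,d\hat G_n(x)$$
*converge in law to $\sup_x|\mathcal Z(x)+\mathcal Z(-x)|$ and $\int[\mathcal Z(x)+\mathcal Z(-x)]^2dG(x)$.*

*$2^\circ$. Let $G(x)=\Phi(x/\sigma)$, with $\mu$ and $\sigma$ unknown, and put $\mathcal Z_S(x)=\frac12[\mathcal Z(\sigma x)-\mathcal Z(-\sigma x)]$. Then*
$$n^{1/2}[\hat S_n(\hat\sigma_nx)-\Phi(x)]\Rightarrow\mathcal Z_S(x)-\frac{x\varphi(x)}{x_*\varphi(x_*)}\mathcal Z_S(x_*).$$

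For $\gamma=0$ and $H=G$ the last limit is free of $\beta$, $\mu$ and $\sigma$. Part $2^\circ$ therefore gives Kolmogorov and omega-square tests of normality, together with their limit behaviour under outliers and local alternatives.

## 2. Proof of Theorem 1.1

In Sections 2–4 we first treat $R_n^*$ for the general outliers of Theorem 1.4, which proves that theorem as well. We then pass to $R_n$ by Lemma 2.4.

Write $r=r_n$, and let $\sum$ mean summation over $t=1,\dots,n$. Constants $C$ do not depend on $n$ or on the outliers. Outer probability is understood if a supremum is not measurable. We use two known inequalities.

**(F)** (Freedman [16].) If $d_t$ are martingale differences with $|d_t|\le1$, then for $y,v>0$
$$\mathsf P\Big(\Big|\sum d_t\Big|\ge y,\ \sum\mathsf E(d_t^2\mid\mathcal F_{t-1})\le v\Big)\le2\exp\Big(-\frac{y^2}{2(v+y)}\Big).$$

**(VC)** If the pairs $(Y_t,\chi_t)\in\mathbb R^d\times\{0,1\}$ are independent and $S$ runs over closed half-spaces, then
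$$\mathsf E\sup_S\Big|\sum[\chi_tI(Y_t\in S)-\mathsf E\chi_tI(Y_t\in S)]\Big|\le C_d\Big(\sum\mathsf E\chi_t\Big)^{1/2}.$$
This is symmetrization followed by the entropy bound for a Vapnik–Chervonenkis class, applied conditionally to the points with $\chi_t=1$; see [17, Sections 2.2, 2.3, 2.6].

Put $U_t=(u_{t-1},\dots,u_{t-p})^T$ and $X_t=(1,U_t^T)^T$. Direct substitution gives
$$\hat\varepsilon_t=\varepsilon_t-\alpha_t(\hat\beta_n)-\hat\theta_n^TX_t.$$
Let $T$ be the set of $t\in\{1,\dots,n\}$ for which one of $\zeta_t,\dots,\zeta_{t-p}$ is nonzero. It is independent of the innovations, $\mathsf P(t\in T)\le(p+1)\gamma_n$, and $\alpha_t\equiv0$ for $t\notin T$. Let $\mathcal F_t$ be generated by $\{\varepsilon_s,\ s\le t\}$ and all the outliers.

Write $a_t=x+\alpha_t(b)$ and $\theta=(\theta_0,\dots,\theta_p)^T$, and define
$$W(x,b,\theta)=\sum\big[I(\varepsilon_t\le a_t+\theta^TX_t)-A_n(a_t+\theta^TX_t)-I(\varepsilon_t\le a_t)+A_n(a_t)\big],$$
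$$L(x,b,\theta)=\sum\big[A_n(a_t+\theta^TX_t)-A_n(a_t)\big]-ng(x)\theta_0,$$
$$Q(x,b)=\sum\big[I(\varepsilon_t\le a_t)-I(\varepsilon_t\le x)\big]-n\Lambda_n(x,b).$$
Then
$$n^{1/2}R_n^*(x)=W(x,\hat\beta_n,\hat\theta_n)+L(x,\hat\beta_n,\hat\theta_n)+Q(x,\hat\beta_n)+ng(x)[\delta(\hat\beta_n)-\delta(\beta)](\hat\mu_n-\mu). \tag{2.1}$$

Assume $(A_K)$. Let $\omega_G,\omega_H$ be the moduli of continuity of $G,H$, and put
$$\omega(h)=\sup_{x\in K,\ 0<|s|\le h}\frac{|G(x+s)-G(x)-g(x)s|}{|s|},\qquad\|g\|=\sup_K|g|.$$
All three moduli tend to zero as $h\to0$. If $\omega(h_0)\le1$, then $\|g\|\le1+1/h_0$, and the ratio above is at most $1/h_0+\|g\|$ for $|s|>h_0$. So $g$ and $\omega$ are bounded, and the last term of (2.1) is $O_P(nr^2)$.

By (1.3), $\hat\theta_n=O_P(r)$. It therefore suffices to work on the event $|\hat\theta_n|\le\Theta r$ for each fixed $\Theta\ge1$. Put $h_t=2\Theta r|X_t|$ and
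$$D_n=\sum\big[h_t\omega(h_t)+n^{-1/2}(\omega_G(h_t)+\omega_H(h_t))\big]+\sum_{t\in T}\big[\omega_G(h_t)+\|g\|h_t\big].$$
Treating $t\notin T$ and $t\in T$ separately, we obtain
$$\sum|A_n(a_t+s_t)-A_n(a_t)-g(x)s_t|\le D_n \tag{2.2}$$
for all $x\in K$, all $b$, and all numbers $s_t$ with $|s_t|\le h_t$.

Part $1^\circ$ will follow from three bounds, in which the suprema are over $x\in K$, $b\in\mathbb R^p$, $|\theta|\le\Theta r$:
$$\sup|W|=O_P\big((nr\ln n)^{1/2}+\mathsf ED_n\big), \tag{2.3}$$
$$\sup|L|\le\|g\|\Theta r\Big|\sum U_t\Big|+D_n, \tag{2.4}$$
$$\sup|Q|=O_P\big((n\gamma_n)^{1/2}\big). \tag{2.5}$$
Bound (2.4) is immediate from (2.2). We prove the other two below.

**Lemma 2.1.** *The variables $|X_1|$ are uniformly integrable in $n$. For Lipschitz $f$,*
$$n^{-1}\sum f(\varepsilon_t,X_t)\to\mathsf Ef(\varepsilon^0_1,X^0_1)$$
*in probability, where $\varepsilon_t^0$ are the innovations of $u_t^0$. Under $(B_\kappa)$, moreover, $\sup_n\mathsf E|X_1|^{1+\kappa}<\infty$ and $\sum U_t=O_P(n^{1/(1+\kappa)})$.*

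**Proof.** We have $u_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$ with $\sum_k|\psi_k|<\infty$. Construct $\varepsilon_t$ by replacing $\varepsilon_t^0$, independently with probability $n^{-1/2}$, by a variable with d.f. $H$. Then
$$\mathsf E|\varepsilon_t-\varepsilon_t^0|+\mathsf E|X_t-X_t^0|\le Cn^{-1/2}.$$
This and the ergodic theorem for $(\varepsilon_t^0,X_t^0)$ give the first two claims. The others follow from Minkowski's inequality and the von Bahr–Esseen inequality $\mathsf E|\sum\varepsilon_t|^{1+\kappa}\le2n\mathsf E|\varepsilon_1|^{1+\kappa}$ [18]. ∎

The next lemma gives the uniformity in $x$ and in the outliers. A grid in $b$ would not work, because $\alpha_t(b)$ can vary arbitrarily fast. Instead we round the numbers $a_t$ and count the possible results.

Let $w_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable. For sequences $s=(s_t)$ and $s'=(s'_t)$ in $[-\infty,\infty]$ put
$$M(s)=\sum w_t[I(\varepsilon_t\le s_t)-A_n(s_t)],\qquad V(s,s')=\sum w_t|A_n(s_t)-A_n(s_t')|,$$
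$$B(s)=\sum[A_n(s_t+1/n)-A_n(s_t-1/n)].$$

**Lemma 2.2.** *There is $C=C(p)$ such that, with probability tending to one,*
$$|M(s)-M(s')|\le C\big[(V(s,s')\ln n)^{1/2}+\ln n+B(s)+B(s')\big]$$
*simultaneously for all $s,s'$ of the form $(x+\alpha_t(b)+\theta^TX_t)_{t\le n}$ with $x\in\mathbb R$, $b\in\mathbb R^p$, $|\theta|\le1$.*

**Proof.** Condition on the outliers. Consider the grid consisting of $\pm\infty$ and the multiples of $1/(4n)$ in $[-3n^2,3n^2]$. Let $a_t^-\le a_t<a_t^+$ be the neighbouring grid points of $a_t$.

The vector $(a_t^-,a_t^+)_{t\le n}$ is determined by which of $N=n(24n^3+1)$ affine functions of $(x,b)\in\mathbb R^{p+1}$ are nonnegative. By Sauer's lemma [17, Section 2.6] it takes at most $(N+1)^{p+2}$ values, whatever the outliers are.

Let $\theta^\circ$ be the point nearest to $\theta$ in a $(4n^3)^{-1}$-net of the unit ball with at most $(12n^3)^{p+1}$ points. Put
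$$s_t^\pm=a_t^\pm+\theta^{\circ T}X_t\pm1/(4n).$$
All the sequences $s^\pm$ belong to a family $\mathcal S$ of at most $n^{C}$ predictable sequences. Given the outliers, this family has a nonrandom index set.

For $e,e'\in\mathcal S$, the difference $M(e)-M(e')$ is a sum of martingale differences bounded by 1. Their conditional variances add up to at most $V(e,e')\le n$. Apply (F) to every pair and every $v=1,\dots,n$, with $y=C_1[(v\ln n)^{1/2}+\ln n]$. For large $C_1=C_1(p)$ the union bound gives, with probability at least $1-1/n$,
$$|M(e)-M(e')|\le C\big[(V(e,e')\ln n)^{1/2}+\ln n\big]\quad\text{for all }e,e'\in\mathcal S. \tag{2.6}$$

By Markov's inequality, $\max_t|X_t|\le n^2$ with probability at least $1-C/n$. On this event $s_t^-\le s_t\le s_t^+$. If both $a_t^\pm$ are finite, then $s_t^+-s_t^-<1/n$. Otherwise $s_t^-\ge n^2$ or $s_t^+\le-n^2$, and then $A_n(s_t^+)-A_n(s_t^-)\le n^{-2}\mathsf E|\varepsilon_1|$. Hence $V(s^-,s^+)\le B(s)+1$ for large $n$. Monotonicity now gives
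$$M(s)-M(s')\le M(s^+)-M(s'^-)+B(s)+B(s')+2,$$
$$V(s^+,s'^-)\le V(s,s')+B(s)+B(s')+2.$$
Apply (2.6) and the inequality $(y\ln n)^{1/2}\le y+\ln n$. Exchanging $s$ and $s'$ completes the proof. ∎

To obtain (2.3), take $w_t=1$, $s_t=a_t+\theta^TX_t$ and $s_t'=a_t$. Since $|\theta^TX_t|+1/n\le h_t$, inequality (2.2) gives
$$V(s,s')\le\|g\|\Theta r\sum|X_t|+D_n,\qquad \max\{B(s),B(s')\}\le2\|g\|+2D_n. \tag{2.7}$$
As $\sum|X_t|=O_P(n)$ and $\ln n=o(nr)$, Lemma 2.2 yields (2.3).

**Lemma 2.3.** *Bound (2.5) holds.*

**Proof.** Since $|A_n-G|\le n^{-1/2}$, the quantity $Q(x,b)$ differs by at most $2|T|n^{-1/2}\le2|T|^{1/2}$ from
$$\sum_{t\in T}[I(\varepsilon_t\le a_t)-A_n(a_t)]-\sum_{t\in T}[I(\varepsilon_t\le x)-A_n(x)].$$
Given the outliers, the vectors $Y_t=(\varepsilon_t,\zeta_t,\dots,\zeta_{t-p})$ are independent, and both indicators have the form $I(Y_t\in S)$. So (VC) gives $\mathsf E\sup|Q|\le C\,\mathsf E|T|^{1/2}\le C(n\gamma_n)^{1/2}$. ∎

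**Lemma 2.4.** *In the scheme (1.2),*
$$\sup_{x,b}|\Lambda_n(x,b)-\mathsf E\Lambda_n(x,b)|=O_P\big((\gamma_n/n)^{1/2}\big),\qquad \sup_{x,b}|\mathsf E\Lambda_n(x,b)-\gamma_n\Delta(x,\Pi_n,b)|\le C\gamma_n^2.$$
*Consequently $\sup_x|R_n(x)-R_n^*(x)|=O_P(\gamma_n^{1/2}+n^{1/2}\gamma_n^2)$.*

**Proof.** Take $\{\varepsilon_t^0\}$ independent of the outliers. Then $n\Lambda_n(x,b)$ is the conditional expectation, given the outliers, of
$$\sum I(t\in T)\,[I(\varepsilon_t^0\le a_t)-I(\varepsilon_t^0\le x)].$$
Split the indices into residue classes modulo $p+1$. Within each class the vectors $(\varepsilon_t^0,\zeta_t,\dots,\zeta_{t-p})$ are independent. Now (VC) with $\chi_t=I(t\in T)$ and Jensen's inequality prove the first claim.

For the second, condition on $z_1,\dots,z_{1-p}$ in $\mathsf EG(x+\alpha_1(b))-G(x)$. The zero configuration contributes nothing. The configurations with a single one contribute $\gamma_n(1-\gamma_n)^p\Delta(x,\Pi_n,b)$, and $|\Delta|\le p+1$. The remaining configurations have total probability at most $C\gamma_n^2$. ∎

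**Proof of $1^\circ$.** Here $r=n^{-1/2}$, so $h_1\to0$ in $L^1$. By uniform integrability and boundedness of the moduli,
$$n^{-1/2}\mathsf ED_n\le2\Theta\,\mathsf E[|X_1|\omega(h_1)]+C\,\mathsf E[\omega_G(h_1)+\omega_H(h_1)+h_1]\to0.$$
Lemma 2.1 also gives $\sum U_t=o_P(n)$. Hence (2.1) and (2.3)–(2.5) prove (1.5) for $R_n^*$, and Lemma 2.4 proves it for $R_n$. Finally,
$$\sup_x|\Delta(x,\Pi_n,\hat\beta_n)-\Delta(x,\Pi_n,\beta)|\le p\int\omega_G(|\hat\beta_n-\beta|\,|s|)\,\Pi_n(ds),$$
which is $o_P(1)$ when $\xi_1=o_P(n^{1/2})$.

**Proof of $2^\circ$.** Take $\hat\beta_n=\beta$ and $\hat\mu_n=\mu+\eta_n/\delta(\beta)$ with nonrandom $|\eta_n|\le n^{-1/2}$, and let $x_n\in K$. Up to an additive constant, $R_n(x_n)$ is $n^{-1/2}$ times a sum of bounded $p$-dependent variables. Its variance is therefore bounded, and (1.5) forces $\mathsf ER_n(x_n)\to0$. The second claim of Lemma 2.4 uses no assumption on $G$, so
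$$n^{1/2}[G(x_n+\eta_n)-G(x_n)-g(x_n)\eta_n]+n^{1/2}\gamma_n[\Delta(x_n+\eta_n,\Pi_n,\beta)-\Delta(x_n,\Pi_n,\beta)]\to0. \tag{2.8}$$

Take $\gamma_n=0$. Since $x_n$ and $\eta_n$ are arbitrary, the first term tends to zero uniformly over $x_n\in K$ and $|\eta_n|\le n^{-1/2}$. For small $h$, the choice $n=\lfloor h^{-2}\rfloor$ gives $|h|\le n^{-1/2}\le2|h|$. This proves the differentiability relation in $(A_K)$.

Now fix $x\in K$ and $a\in\mathbb R$. Take $x_n=x$, $\gamma_n=n^{-1/2}$, $\eta_n=-n^{-1/2}$ and $\xi_t\equiv x-a$. By (2.8),
$$\Delta(x,\Pi_n,\beta)-\Delta(x-n^{-1/2},\Pi_n,\beta)\to0.$$
Since $G$ is monotone and continuous at $x$, the term $j=0$ shows that this difference is at least $G(a)-G(a-)-o(1)$. So $G$ has no atoms. Theorem 1.1 is proved.

## 3. Proof of Theorem 1.2

**Proof of $1^\circ$.** Take $K=\mathbb R$. Condition $(B_\kappa)$ gives $\omega(h)+\omega_G(h)+\omega_H(h)\le Ch^\kappa$ and $\omega_G(h)\le\|g\|h$. By Lemma 2.1 and $r\ge n^{-1/2}$,
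$$\mathsf ED_n\le C(nr^{1+\kappa}+n^{1/2}r^\kappa+nr\gamma_n)\le Cnr(r^\kappa+\gamma_n), \tag{3.1}$$
$$r\Big|\sum U_t\Big|=O_P\big(nr\,n^{-\kappa/(1+\kappa)}\big)=O_P(nr^{1+\kappa}). \tag{3.2}$$
Substitution in (2.1) and (2.3)–(2.5) gives
$$\sup_x|R_n^*(x)|=O_P\big((r\ln n)^{1/2}+\gamma_n^{1/2}+n^{1/2}r^{1+\kappa}+n^{1/2}r\gamma_n\big).$$
Lemma 2.4 and the inequality $r\gamma_n\le r^2+\gamma_n^2$ yield (1.6).

**Proof of $2^\circ$.** The last display shows that $\sup_x|R_n^*(x)|=o_P(1)$. Write $\nabla_af(x)=f(x+a)-f(x)$. For $\xi_t\equiv1$ we have $G(x+\alpha_1(b))=\prod_{j=0}^p(1+z_{1-j}\nabla_{b_j})G(x)$. Therefore, uniformly in $x$ and $b$,
$$\mathsf E\Lambda_n(x,b)=\gamma_n\Delta(x,\Pi_n,b)+\gamma_n^2\sum_{i<j}\nabla_{b_i}\nabla_{b_j}G(x)+O(\gamma_n^3).$$
Here $n^{1/2}\gamma_n^2=1$. The first claim of Lemma 2.4 and the consistency of $\hat\beta_n$ give $\sup_x|R_n(x)-c(x)|=o_P(1)$.

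Suppose that $c\equiv0$. The Fourier transform of $c'$ at $s$ is the characteristic function of $G$ multiplied by $F(-\mathrm is)$, where
$$F(z)=\sum_{0\le i<j\le p}(e^{z\beta_i}-1)(e^{z\beta_j}-1).$$
A characteristic function has no zeros near the origin, so the entire function $F$ vanishes identically. Let $z\to-\infty$ along the real axis, and put $\beta_*=\min_{0\le j\le p}\beta_j\le-1$. Every factor in $F$ lies between $-1$ and $e^{z\beta_*}-1$.

If at least two of $\beta_0,\dots,\beta_p$ are negative, then $F(z)/(e^{z\beta_*}-1)\to+\infty$. If only $\beta_0$ is negative, this ratio tends to $-\#\{j:\beta_j>0\}$, which is nonzero because $\beta\ne0$. Both cases contradict $F\equiv0$. Theorem 1.2 is proved.

## 4. Proof of Theorem 1.3

Take $K=\mathbb R$, so that $\|g\|=\max_xg(x)$, and put $\ell_n=(2nr\ln(1/r))^{1/2}$. The hypotheses imply
$$\ln(1/r)\asymp\ln n,\qquad \ln n=o(\ell_n),\qquad nr^{1+\kappa}=o(\ell_n),\qquad\ell_n=o(nr).$$
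By (3.1), $D_n=o_P(\ell_n)$. By (2.1), (2.4), (2.5) and (3.2), uniformly in $x$,
$$n^{1/2}R_n^*(x)=W(x,\hat\beta_n,\hat\theta_n)+o_P(\ell_n).$$
In the scheme (1.2) the same holds for $R_n$, by Lemma 2.4. In view of (2.7), for $|\theta|\le\Theta r$ Lemma 2.2 takes the form
$$|M(s)-M(s')|\le C\ell_n\big(V(s,s')/(nr)\big)^{1/2}+o_P(\ell_n), \tag{4.1}$$
with a uniform last term.

From now on let $w_t=I(t\notin T,\ |X_t|\le\ln n)$. By uniform integrability and $\gamma_n\to0$, we have $\sum(1-w_t)|X_t|=o_P(n)$. Apply (2.2) and (4.1) with the weights $1-w_t$. They show that the terms of $W$ with $w_t=0$ contribute $o_P(\ell_n)$ uniformly.

The remaining terms do not depend on $b$. For $\theta=r\tau$ their sum is
$$Y(x,\tau)=\sum w_t\big[I(\varepsilon_t\le x+r\tau^TX_t)-A_n(x+r\tau^TX_t)-I(\varepsilon_t\le x)+A_n(x)\big].$$
The function $m$ is homogeneous. So (1.7) follows, on substituting $\tau=\hat\theta_n/r$, from
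$$\sup_{|\tau|\le\Theta}\Big|\ell_n^{-1}\sup_x|Y(x,\tau)|-(\|g\|m(\tau))^{1/2}\Big|=o_P(1). \tag{4.2}$$

Let $0<\eta<1$, $|x-x'|\le\eta r$ and $|\tau-\tau'|\le\eta$, with $|\tau|,|\tau'|\le\Theta$. By (2.2), the quantity $V$ for the sequences $x+r\tau^TX_t$ and $x'+r\tau'^TX_t$ is at most $2\|g\|\eta r\sum|X_t|+2D_n$. The same bound holds for the constant sequences $x$ and $x'$. Lemma 2.1 and (4.1) give
$$\sup|Y(x,\tau)-Y(x',\tau')|\le(C\eta^{1/2}+o_P(1))\,\ell_n, \tag{4.3}$$
where the supremum is over all such pairs and $C$ does not depend on $\eta$. By taking a finite $\eta$-net in $\tau$, we see that it suffices to prove (4.2) for each fixed $\tau\neq0$.

For such $\tau$, (2.2) and Lemma 2.1 give, uniformly in $x$,
$$V(x):=\sum w_t|A_n(x+r\tau^TX_t)-A_n(x)|=nr\,[g(x)m(\tau)+o_P(1)]. \tag{4.4}$$

**Lemma 4.1.** $\ \sup_x|Y(x,\tau)|\le\big[(\|g\|m(\tau))^{1/2}+o_P(1)\big]\ell_n.$

**Proof.** A uniformly continuous density vanishes at infinity. Choose $J$ such that $g(x)\le\eta$ for $|x|>J$. By (4.1) and (4.4),
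$$\sup_{|x|>J}|Y(x,\tau)|\le(C\eta^{1/2}+o_P(1))\ell_n.$$

On $[-J,J]$ take a grid of step $\eta r$, which has $O(1/r)$ points. Put
$$v=nr(\|g\|m(\tau)+\eta),\qquad y=(1+\eta)(2v\ln(1/r))^{1/2}.$$
Then $y=o(v)$, and $\sup_xV(x)\le v$ with probability tending to one. By (F), the probability that $|Y(x,\tau)|\ge y$ at some grid point is at most
$$o(1)+O(1/r)\,r^{(1+\eta)^2(1+o(1))}=o(1).$$
Use (4.3) between the grid points, and let $\eta\to0$. ∎

For the lower bound, the values of $Y$ at different points are dependent, since the $X_t$ are built from the same innovations. The next lemma replaces independence by a sign condition on conditional covariances. Its proof combines a change of measure with a truncated second moment, a standard device in the study of random fields (see, for example, [19]).

**Lemma 4.2.** *For each $n$, let $d_t(k)$, $k=1,\dots,N$, be martingale differences with respect to a common filtration. Suppose that $|d_t(k)|\le1$ and*
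$$\mathsf E(d_t(k)d_t(l)\mid\mathcal F_{t-1})\le0,\qquad k\ne l.$$
*Put $S_k=\sum d_t(k)$, $q_t(k)=\mathsf E(d_t^2(k)\mid\mathcal F_{t-1})$ and $V_k=\sum q_t(k)$. Let $N=N_n\to\infty$ and $\sigma=\sigma_n$ be nonrandom, with $\ln N=o(\sigma^2)$ and $\max_k|V_k/\sigma^2-1|=o_P(1)$. Then*
$$\max_kS_k\ge(1-o_P(1))\,\sigma(2\ln N)^{1/2}.$$

**Proof.** Fix $c\in(0,1)$ and $\eta\in(0,1/2)$ with $c^2(1+3\eta)<1$. Multiply all $d_t(k)$ by the predictable indicator of the event $\max_l\sum_{s\le t}q_s(l)\le(1+\eta)\sigma^2$. This preserves the hypotheses and, with probability tending to one, changes nothing. So we may assume that $V_k\le(1+\eta)\sigma^2$ always.

Put $\lambda=c(2\ln N)^{1/2}/\sigma$, so that $\lambda\to0$ and $\lambda\sigma\to\infty$. For large $n$ the variables
$$\mathcal L_k=\prod_{t=1}^n(1+\lambda d_t(k))$$
are positive. Successive conditioning gives $\mathsf E\mathcal L_k=1$, and $\mathsf E\mathcal L_k\mathcal L_l\le1$ for $k\neq l$.

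Let $\mathsf P_k$ have density $\mathcal L_k$ with respect to $\mathsf P$. Under $\mathsf P_k$ the conditional mean of $d_t(k)$ is $\lambda q_t(k)$. Its conditional second moment $\tilde q_t(k)$ satisfies $|\tilde q_t(k)-q_t(k)|\le\lambda q_t(k)$. Hence
$$S_k-\lambda V_k\qquad\text{and}\qquad\sum[d_t^2(k)-\tilde q_t(k)]$$
are sums of $\mathsf P_k$-martingale differences, each with second moment at most $3\sigma^2$. Let $\Omega_k$ be the event that both are at most $\eta\lambda\sigma^2$ in absolute value. By Chebyshev's inequality,
$$\min_k\mathsf P_k(\Omega_k)\ge1-6(\eta\lambda\sigma)^{-2}\to1.$$

On $\Omega_k$ we have $|\sum d_t^2(k)-V_k|\le2\lambda\sigma^2$. The inequality $\ln(1+y)\le y-y^2/2+|y|^3/3$ then gives
$$\ln\mathcal L_k\le\tfrac12\lambda^2V_k+\eta\lambda^2\sigma^2+C\lambda^3\sigma^2\le(1+3\eta+o(1))\,c^2\ln N.$$
Thus $\mathcal L_kI(\Omega_k)\le N^{1-\rho}$ for some $\rho>0$ and all large $n$.

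Put $\bar{\mathcal L}=N^{-1}\sum_{k=1}^N\mathcal L_kI(\Omega_k)$. Then $\mathsf E\bar{\mathcal L}\to1$ and $\mathsf E\bar{\mathcal L}^2\le1+N^{-\rho}$. Consequently
$$\mathsf P\Big(\bigcup_k\Omega_k\Big)\ge\frac{(\mathsf E\bar{\mathcal L})^2}{\mathsf E\bar{\mathcal L}^2}\to1.$$
On $\Omega_k$ we have $S_k\ge\lambda V_k-\eta\lambda\sigma^2$. Also, $\min_kV_k\ge(1-\eta)\sigma^2$ with probability tending to one. Hence $\max_kS_k\ge(1-2\eta)c\,\sigma(2\ln N)^{1/2}$ with probability tending to one. Let $\eta\to0$ and then $c\to1$. ∎

Let $x_0$ be a maximum point of $g$. Put
$$N=\lfloor1/(r\ln^2n)\rfloor,\qquad x_k=x_0+2k\Theta r\ln n,\quad k=1,\dots,N.$$
Then $\ln N\sim\ln(1/r)$, and $g(x_k)\to\|g\|$ uniformly in $k$. Let $J_{tk}$ be the left-open, right-closed interval with endpoints $x_k$ and $x_k+r\tau^TX_t$, and let $p_{tk}$ be its $A_n$-measure. Then $Y(x_k,\tau)=\sum d_t(k)$, where
$$d_t(k)=w_t\,\mathrm{sgn}(\tau^TX_t)\,[I(\varepsilon_t\in J_{tk})-p_{tk}].$$

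If $w_t=1$, the intervals $J_{t1},\dots,J_{tN}$ have length at most $\Theta r\ln n$ and are disjoint. Therefore, for $k\ne l$,
$$\mathsf E(d_t(k)d_t(l)\mid\mathcal F_{t-1})=-w_tp_{tk}p_{tl}\le0.$$
Moreover $q_t(k)=w_tp_{tk}(1-p_{tk})$, and $w_tp_{tk}\le\|g\|\Theta r\ln n+n^{-1/2}\to0$. By (4.4), Lemma 4.2 applies with $\sigma^2=nr\|g\|m(\tau)$. It gives
$$\max_kY(x_k,\tau)\ge\big[(\|g\|m(\tau))^{1/2}-o_P(1)\big]\ell_n.$$
Together with Lemma 4.1 this proves (4.2). Theorems 1.3 and 1.4 are proved.

## 5. Proofs of Remark 1.3 and Corollary 1.1

**Remark 1.3.** The objective function is convex, and its gradient divided by $n$ is
$$\Psi(\phi)=-n^{-1}\sum\tanh(y_t-\phi^TZ_t)\,Z_t/|Z_t|.$$
Define $\Psi^\circ$ and $Z_t^\circ$ in the same way from $\{v_t\}$. Then $\sup_\phi|\Psi-\Psi^\circ|\le2|T|/n=O_P(\gamma_n)$.

Let $\phi_0=(\nu,\beta^T)^T$. Symmetry of $G$ gives $|\mathsf E\tanh\varepsilon_1|\le n^{-1/2}$. So $\Psi^\circ(\phi_0)$ is within $n^{-1/2}$ of an average of bounded martingale differences, and is $O_P(n^{-1/2})$.

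For $|h|\le1$ the mean value theorem gives $h^T[\Psi^\circ(\phi_0+h)-\Psi^\circ(\phi_0)]\ge h^T\mathcal J_nh$, where
$$\mathcal J_n=n^{-1}\sum\frac{Z_t^\circ Z_t^{\circ T}}{|Z_t^\circ|\cosh^2(|\varepsilon_t|+|Z_t^\circ|)}.$$
By Lemma 2.1, $\mathcal J_n$ converges in probability. The limit is positive definite because $m$ is a norm. Hence, for large $\Theta$ and $n$, with probability arbitrarily close to one, $h^T\Psi(\phi_0+h)>0$ on the whole sphere $|h|=\Theta(n^{-1/2}+\gamma_n)$. By convexity, minimizers then exist and all lie inside this sphere. Since $\delta(\beta)>0$, the estimator $\hat\mu_n$ has the same rate. ∎

**Corollary 1.1.** The quantile transformation and Donsker's theorem give $n^{1/2}(G_n-A_n)\Rightarrow\mathbb B\circ G$. Also $n^{1/2}(A_n-G)=H-G$. By Theorem 1.1,
$$n^{1/2}\big[\hat G_n-G-g\,\delta(\beta)(\hat\mu_n-\mu)\big]\Rightarrow\mathcal Z. \tag{5.1}$$
The paths of $\mathcal Z$ are continuous and vanish at infinity, and $\hat G_n\to G$ uniformly in probability. Part $1^\circ$ follows by the continuous mapping theorem.

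In part $2^\circ$ the density $g$ is even, so symmetrization removes the term with $\hat\mu_n$ from (5.1):
$$\mathcal Z_n(x):=n^{1/2}[\hat S_n(\sigma x)-\Phi(x)]\Rightarrow\mathcal Z_S(x).$$
Hence $k_n=\hat\sigma_n/\sigma\to1$ in probability. Since the limit is continuous, the largest jump of $\hat S_n$ is $o_P(n^{-1/2})$. Uniformly in $x$,
$$n^{1/2}[\hat S_n(\hat\sigma_nx)-\Phi(x)]=\mathcal Z_n(k_nx)+n^{1/2}[\Phi(k_nx)-\Phi(x)]$$
$$=\mathcal Z_n(x)+n^{1/2}(k_n-1)[x\varphi(x)+o_P(1)]+o_P(1).$$
At $x=x_*$ the left side is $o_P(1)$, by the definition of $\hat\sigma_n$. Thus $n^{1/2}(k_n-1)=-\mathcal Z_n(x_*)/(x_*\varphi(x_*))+o_P(1)$, and substitution proves $2^\circ$. ∎

## References

[1] Boldin M.V. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903, 2021.

[2] Martin R.D., Yohai V.J. Influence functionals for time series. Ann. Statist., 1986, v. 14, p. 781–818.

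[3] Boldin M.V., Petriev M.N. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. Math. Methods Statist., 2018, v. 27, No. 4.

[4] Boldin M.V. On the power of Pearson's test under local alternatives in autoregression with outliers. Math. Methods Statist., 2019, v. 28, No. 1, p. 57–65.

[5] Boldin M.V. On the symmetrized chi-square tests in autoregression with outliers in data. Teor. Veroyatn. Primen., 2023, v. 68, No. 4, p. 691–704.

[6] Boldin M.V., Shabakaeva A.R. Testing of symmetry of innovations in autoregression. arXiv:2207.04315, 2022.

[7] Boldin M.V. Estimation of the distribution of noise in an autoregression scheme. Theory Probab. Appl., 1982, v. 27, p. 866–871.

[8] Koul H.L. A weak convergence result useful in robust autoregression. J. Statist. Plann. Inference, 1991, v. 29, p. 291–308.

[9] Koul H.L., Ossiander M. Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. Ann. Statist., 1994, v. 22, p. 540–562.

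[10] Lee S., Wei C.-Z. On residual empirical processes of stochastic regression models with applications to time series. Ann. Statist., 1999, v. 27, p. 237–261.

[11] Kiefer J. Deviations between the sample quantile process and the sample df. In: Nonparametric Techniques in Statistical Inference. Cambridge Univ. Press, 1970, p. 299–319.

[12] Stute W. The oscillation behavior of empirical processes. Ann. Probab., 1982, v. 10, p. 86–107.

[13] Koul H.L., Zhu Z. Bahadur–Kiefer representations for GM-estimators in autoregression models. Stochastic Process. Appl., 1995, v. 57, p. 167–189.

[14] Knight K. Some limit theory for $L_1$-estimators in autoregressive models under general conditions. IMS Lecture Notes Monogr. Ser., 1997, v. 31.

[15] Denby L., Martin R.D. Robust estimation of the first-order autoregressive parameter. J. Amer. Statist. Assoc., 1979, v. 74, p. 140–146.

[16] Freedman D.A. On tail probabilities for martingales. Ann. Probab., 1975, v. 3, p. 100–118.

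[17] van der Vaart A.W., Wellner J.A. Weak Convergence and Empirical Processes. Springer, 1996.

[18] von Bahr B., Esseen C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965, v. 36, p. 299–303.

[19] Berestycki N. An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab., 2017, v. 22, No. 27.
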